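\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\TEL}{\ensuremath{\mathcal{TELH}_\bot^{\Diamond\mathsf{c},\mathsf{lhs}}}}
\newcommand{\TELm}{\ensuremath{\mathcal{TELH}_\bot^{\Diamond\mathsf{c},\mathsf{lhs},-}}}
\newcommand{\tem}{\mathrm{tem}(\A)}
\newcommand{\Ind}{\mathrm{Ind}(\K)}
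\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Ess}{\mathsf{Ess}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\Si}{\mathbin{\mathcal{S}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\mwa}{mwa}

\title{Minimal-World Query Answering in Temporal \EL\ with Left-Hand Diamonds: $\Theta_2^p$-Completeness,\\ Temporal Roles, and Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal-world semantics gives a closed-world reading to negation in ontology-mediated queries, also when the negation concerns anonymous objects. Borgwardt, Forkel, and Kovtunova defined it for rooted metric temporal conjunctive queries with guarded negation, over a temporal extension of $\mathcal{ELH}_\bot$ that has diamond operators on the left-hand side of concept inclusions and no temporal roles. They state that query answering is \textsc{ExpSpace}-complete. We show that it is $\Theta_2^p$-complete, with all numbers written in binary. This improves their upper bound and refutes their lower bound.

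We prove the new upper bound in a larger setting. We extend the semantics conservatively to all consistent \TEL\ knowledge bases in normal form, which may have temporal roles. Queries are metric temporal combinations of existential queries, which need not be rooted and may use inequalities and unguarded negation. The data complexity remains \textsc{P}-complete. For positive queries the semantics yields the certain answers, and the combined complexity is \textsc{NP}-complete.
\end{abstract}

\section{Introduction}

In \emph{ontology-mediated query answering}, a query is evaluated over data together with a logical theory that describes the application domain. The theory may imply the existence of \emph{anonymous} objects that the data does not name. This is useful for positive queries, but it makes negation hard to interpret. A health record, for instance, may imply that a patient has some tumor, while a clinical trial asks for a tumor that does \emph{not} affect the skin. Records rarely list what is absent, so the usual open-world semantics rarely returns such a patient. Trials also impose conditions on durations, which have to be checked against records with long gaps between entries.

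Borgwardt, Forkel, and Kovtunova~\cite{BFK22} address both issues with their \emph{minimal-world semantics}. They evaluate \emph{metric temporal conjunctive queries with negation} (MTNCQs) in one canonical model that avoids redundant successors. Their main theorem states that this problem is \textsc{ExpSpace}-complete, and \textsc{P}-complete in data complexity. It applies to \emph{rooted} queries and to the logic \TELm, which lacks the \emph{temporal roles} of the full logic \TEL~\cite{BFK19}. Thus one cannot say that a patient keeps a diagnosis once it has been made. They leave temporal roles and inequalities as open problems.

We determine the complexity of their problem and treat both extensions. In the first part of the paper (Sections~\ref{sec:semantics} and~\ref{sec:model}), we define minimal models by a property that does not mention any construction. We show that every consistent \TEL\ knowledge base in normal form has such a model. For rooted MTNCQs without temporal roles, it gives exactly the answers of~\cite{BFK22}. For positive queries, it gives the certain answers.

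In the second part (Section~\ref{sec:answering}), we evaluate metric temporal combinations of existential queries in this model. The model can have infinite depth and infinite branching, but it can be described by order comparisons between time points. It follows that each existential subquery holds on polynomially many intervals, which one round of parallel \textsc{NP} queries can find. The temporal operators can then be evaluated in polynomial time.

Our main result, Theorem~\ref{thm:main}, is that query answering is complete for $\Theta_2^p=\textsc{P}^{\textsc{NP}[\log]}$. It is \textsc{NP}-complete if negation occurs only inside the existential subqueries. It is \textsc{P}-complete in data complexity, and even in combined complexity if the number of quantified variables per subquery is bounded. In particular, the \textsc{ExpSpace} lower bound stated in~\cite{BFK22} does not hold. That bound was taken from the satisfiability problem of metric temporal logic, whereas minimal-world semantics evaluates a formula in one structure.

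\section{Preliminaries}

All intervals are intervals of integers. For $X,Y\subseteq\Z$, we write $X+Y:=\{x+y\mid x\in X,\ y\in Y\}$, and we use $X-Y$ and $t+X$ in the same way.

\paragraph{The Temporal Description Logic.}
The \emph{diamond operators} of~\cite{BFK19,BFK22} are the following maps on subsets of~$\Z$, where $n\ge1$:
\begin{gather*}
\Diamond^+X:=X+(-\infty,0],\qquad \Diamond^-X:=X+[0,\infty),\qquad \Diamond^\pm X:=X+\Z,\\
\Diamond^{\mathsf c}X:=\Diamond^+X\cap\Diamond^-X,\qquad
\Diamond^{\mathsf c}_nX:=\{i\mid \exists j,k\in X\colon j\le i\le k,\ k-j<n\}.
\end{gather*}
The symbol $\Diamond$ stands for any of them. Each is monotone and commutes with shifts, and $i\in\Diamond X$ is always witnessed by at most two points of~$X$. Since $\Diamond^{\mathsf c}_1$ is the identity, we omit it from axioms.

As in~\cite{BFK22}, we work with TBoxes in normal form. A \TEL\ \emph{TBox}~$\T$ is thus a finite set of inclusions
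\[
\Diamond A\sqsubseteq B,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad \exists r.A\sqsubseteq B,\qquad \Diamond r\sqsubseteq s,
\]
where $A,A_1,A_2,B$ are concept names, $\top$, or~$\bot$, and $r,s$ are role names. In the fragment \TELm, every role inclusion has the form $r\sqsubseteq s$. An \emph{ABox}~$\A$ is a finite non-empty set of assertions $A(a,i)$ and $r(a,b,i)$ with $i\in\Z$, and $\tem$ is the set of its time points. A \emph{knowledge base (KB)} is a pair $\K=(\T,\A)$. Its \emph{individuals} are the individual names in~$\A$, and they form the set $\Ind$.

A \emph{temporal interpretation} $\I=(\Delta^\I,(\mathcal I_i)_{i\in\Z})$ is a sequence of ordinary interpretations over a common domain, in which every individual denotes itself. An element $d$ belongs to $\Diamond A$ at time~$i$ if $i\in\Diamond\{j\mid d\in A^{\mathcal I_j}\}$, and $\Diamond r$ is interpreted in the same way on pairs. A \emph{model} of~$\K$ satisfies each inclusion at all time points and each assertion at its time point. All KBs are assumed to be consistent, that is, to have a model.

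\paragraph{Queries.}
An \emph{existential query (EQ)} has the form $\exists\mathbf y.\chi(\mathbf x,\mathbf y)$, where $\chi$ is a Boolean combination of atoms $A(u)$, $r(u,u')$, and $u=u'$ over variables and individuals. It is a \emph{CQ} if $\chi$ is a conjunction of concept and role atoms. An \emph{NCQ} may also have negated concept and role atoms as conjuncts, each guarded by a positive atom that contains its terms. An NCQ is \emph{rooted} if its positive role atoms connect every variable to an answer variable or an individual.

\emph{Metric temporal existential queries (MTEQs)} are given by
\[
\phi::=\psi\mid\top\mid\bot\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\U_I\phi\mid\phi\Si_I\phi\mid\Diamond_J\phi\mid\Box_J\phi\mid\Diamond\phi,
\]
where $\psi$ is an EQ and $I\subseteq\mathbb N$, $J\subseteq\Z$ are possibly unbounded intervals. An MTEQ is \emph{monotone} if it has no negation outside its EQs. It is a (rooted) \emph{MTNCQ} if its EQs are (rooted) NCQs. It is an \emph{MTCQ}, or \emph{positive}, if it is monotone and its EQs are CQs.

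Given $\I$, an MTEQ $\phi$ without free variables defines a set $\sem\phi$ of time points. We have $\sem\psi=\{i\mid\mathcal I_i\models\psi\}$ for EQs. The Boolean connectives and the diamonds act on these sets in the obvious way. Moreover, $\Diamond_JX:=X-J$, the operator $\Box_J$ is its dual,
\[
X\U_IY:=\{i\mid\exists k\in I\colon i+k\in Y\text{ and }[i,i+k-1]\subseteq X\},
\]
and $\Si_I$ is the mirror image of~$\U_I$. The set $\ans(\phi,\I)$ consists of the pairs $(\mathbf a,i)$ such that $\mathbf a$ is a tuple of individuals and $i\in\sem{\phi(\mathbf a)}$. The set $\cert(\phi,\K)$ of \emph{certain answers} is the intersection of these sets over all models of~$\K$. We allow any $i\in\Z$, whereas \cite{BFK22} asks only about $i\in\tem$.

\paragraph{Complexity.}
In \emph{combined complexity}, the input consists of $\K$, $\phi$, $\mathbf a$, and~$i$. In \emph{data complexity}, $\T$ and $\phi$ are fixed. Queries are written as strings, without sharing of subformulas, and all numbers are in binary.

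The class $\Theta_2^p$ contains the problems that can be decided in polynomial time with one round of parallel queries to an \textsc{NP} oracle. Each such problem reduces in polynomial time to the evaluation of a Boolean formula whose leaves are instances of SAT~\cite{BH91}.

\section{Minimal Worlds with Temporal Roles}\label{sec:semantics}

With temporal roles, an object that is needed at one time point can remain attached to its predecessor at other time points.

\begin{example}\label{ex:patients}
We adapt the running example of~\cite{BFK22} so that diagnoses persist:
\begin{align*}
\text{CancerPatient}&\sqsubseteq\exists\text{diag}.\text{Cancer},&
\Diamond^-\text{Cancer}&\sqsubseteq\text{Cancer},\\
\text{BreastCancerPatient}&\sqsubseteq\exists\text{diag}.\text{BreastCancer},&
\Diamond^-\text{BreastCancer}&\sqsubseteq\text{BreastCancer},\\
\text{BreastCancer}&\sqsubseteq\text{Cancer},&
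\Diamond^-\text{diag}&\sqsubseteq\text{diag}.
\end{align*}
Patient~$a_1$ is recorded as a breast cancer patient on day~0 and as a cancer patient on day~100. For~$a_2$, the two entries come in the opposite order.

The first diagnosis of~$a_1$ already accounts for the second entry, so one anonymous object is enough. For~$a_2$, using one object would assert that the cancer diagnosed on day~0 is a breast cancer on day~100. The KB does not imply this, and our semantics keeps two objects. Hence the query
\[
\exists y.\,\text{diag}(x,y)\land\text{Cancer}(y)\land\neg\text{BreastCancer}(y)
\]
will return $a_2$ from day~0 on, and will never return~$a_1$.
\end{example}

We first explain why three natural approaches do not give a suitable semantics.

\paragraph{The Canonical Model of~\cite{BFK22}}
assigns to each anonymous object the same concept names at all time points. For $A\sqsubseteq\exists r.B$ and $A(a,0)$, it satisfies $\exists y.B(y)$ everywhere, although this CQ is certain only at time~0. Without temporal roles, a rooted query cannot observe this. Once either restriction is dropped, a query can.

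\paragraph{Minimizing Each Time Point Separately}
can contradict the KB. Take the assertions $A(a,0)$ and $A'(a,1)$ and the inclusions
\[
A\sqsubseteq\exists r.B,\quad A'\sqsubseteq\exists r.C,\quad \Diamond^-r\sqsubseteq r,\quad \Diamond^+C\sqsubseteq C',\quad B\sqcap C'\sqsubseteq\bot.
\]
At time~1, the successor created at time~0 has no concept names, so it looks redundant next to the $C$-successor. Yet it cannot satisfy $C$ at time~1. Deleting it falsifies $\exists y.\,r(a,y)\land\neg C(y)$, which holds at time~1 in every model.

\paragraph{Universal Models,}
which map homomorphically into all models, may all contain redundant objects. Take $A(a,0)$ and
\[
\Diamond^+A\sqsubseteq A,\quad A\sqsubseteq\exists r.B,\quad \Diamond^-B\sqsubseteq B,\quad \Diamond^-r\sqsubseteq r.
\]
In one model, $a$ has a successor for each $t\le0$ with $r$ and $B$ holding exactly on $[t,\infty)$. In a universal model, every $r$-successor of~$a$ therefore has a first time point, and is made redundant by a successor that starts earlier. One would like to use a single successor with $r$ and~$B$ holding on all of~$\Z$. The resulting model is not universal, but each finite part of it maps into every model.

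\subsection{Semantics for MTEQs}

The last example suggests comparing models by their finite parts. A similar weakening of universality underlies the stable chase of Carral et al.~\cite{CKMOR18}.

A \emph{fact} of~$\I$ is an expression $A(d,i)$ or $r(d,e,i)$ over domain elements that is true in~$\I$. The \emph{literals} of~$\I$ are its facts, the negations of such expressions that are false in~$\I$, and the inequalities between distinct elements. A set $\Phi$ of literals of~$\I$ \emph{maps into}~$\J$ if some $h\colon\Delta^\I\to\Delta^\J$ fixes the individuals and sends every member of~$\Phi$ to a literal of~$\J$.

\begin{definition}[Minimal Model]\label{def:minimal}
A model of~$\K$ is \emph{tight} if every finite set of its facts maps into every model of~$\K$. A tight model is \emph{minimal} if every finite set of its literals maps into every tight model of~$\K$.
\end{definition}

A tight model satisfies a Boolean CQ with time-stamped atoms only if $\K$ entails it. Tightness is thus the closed-world assumption~\cite{Rei78}, applied to such queries instead of ground atoms.

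\begin{lemma}\label{lem:semantics}
Let $\M$ be a minimal model of~$\K$.
\begin{enumerate}[(a)]
\item The answers to an EQ in~$\M$ are those common to all tight models. Hence all minimal models give the same answers to every MTEQ.
\item We have $\cert(\phi,\K)\subseteq\ans(\phi,\M)$ for every MTEQ~$\phi$, with equality for MTCQs.
\end{enumerate}
\end{lemma}
\begin{proof}
Under a satisfying assignment for an EQ in~$\M$, the truth values of the atoms are recorded by finitely many literals and by equalities, which every map preserves. So the assignment can be transferred to every tight model. Since $\M$ is itself tight, this proves~(a).

The inclusion in~(b) holds because $\M$ is a model. By tightness, a CQ that holds in~$\M$ at time~$i$ holds in every model at time~$i$. This extends to MTCQs because all their operators are monotone.
\end{proof}

\begin{definition}[Minimal-World Semantics]
The \emph{minimal-world answers} to an MTEQ~$\phi$ over~$\K$ are $\mwa(\phi,\K):=\ans(\phi,\M)$, where $\M$ is any minimal model of~$\K$.
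\end{definition}

The next section shows that a minimal model always exists, and that this definition extends the one in~\cite{BFK22}.

\section{Constructing a Minimal Model}\label{sec:model}

\subsection{Profiles}

We begin by computing the consequences of a single fact and those of the ABox. This is a variant of the completion procedure of~\cite{BFK19}. We give it in full because we need to know the form of its results.

A \emph{concept profile}~$p$ assigns a subset of~$\Z$ to each concept name of~$\K$ and to $\top$ and~$\bot$. A \emph{role profile}~$q$ does the same for the role names of~$\K$. Inclusion, union, intersection, and addition of a set of integers are defined pointwise.

A role profile~$q$ is \emph{closed} if $\Diamond q(r)\subseteq q(s)$ for all $\Diamond r\sqsubseteq s$ in~$\T$. Let $\rho_r$ be the least closed role profile with $0\in\rho_r(r)$. Given a family $\lambda=(\lambda_B)_B$ of concept profiles, put
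\[
\delta\big((r,B),(s,A)\big):=\rho_r(s)\cap\lambda_B(A).
\]
A concept profile~$p$ is \emph{$\lambda$-closed} if
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $p(\top)=\Z$;
\item $\Diamond p(A)\subseteq p(B)$ for all $\Diamond A\sqsubseteq B$ in~$\T$;
\item $p(A_1)\cap p(A_2)\subseteq p(B)$ for all $A_1\sqcap A_2\sqsubseteq B$ in~$\T$;
\item $p(A)+\delta((r,B),(s,A'))\subseteq p(A'')$ for all $A\sqsubseteq\exists r.B$ and $\exists s.A'\sqsubseteq A''$ in~$\T$.
\end{enumerate}
The left-hand sides of these inclusions are monotone in $p$ and~$\lambda$. Hence there is a least family~$\lambda$ in which each $\lambda_B$ is $\lambda$-closed and satisfies $0\in\lambda_B(B)$. From now on, $\lambda$, $\delta$, and \emph{closed} refer to this family. Closed profiles are preserved under shifts, intersections, and unions of non-empty chains.

For $a,b\in\Ind$, let $p_a$ and $q_{ab}$ form the least family of closed profiles such that $i\in p_a(A)$ for $A(a,i)\in\A$, $i\in q_{ab}(r)$ for $r(a,b,i)\in\A$, and
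\begin{enumerate}[label=(C\arabic*),leftmargin=*,start=5]
\item $q_{ab}(s)\cap p_b(A')\subseteq p_a(A'')$ for all $\exists s.A'\sqsubseteq A''$ in~$\T$.
\end{enumerate}

Let $F\subseteq\Z$ be finite and non-empty. The \emph{cells} of~$F$ are the singletons in~$F$ and the maximal intervals of $\Z\setminus F$. There are at most $2|F|+1$ of them. An \emph{$F$-set} is a finite union of intervals whose least and greatest elements, where they exist, lie in~$F$. Every $F$-set is a union of cells of~$F$. We call the five $\{0\}$-sets
\[
\emptyset,\qquad\{0\},\qquad[0,\infty),\qquad(-\infty,0],\qquad\Z
\]
\emph{shapes}. The $F$-sets are closed under union, intersection, and addition of a shape. They are also closed under all diamonds, since $\Diamond^{\mathsf c}_n$ fills the gap between two consecutive maximal intervals either completely or not at all.

In an interpretation, the profile of an element or a pair lists the time points at which it satisfies each name.

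\begin{lemma}\label{lem:profiles}
\leavevmode
\begin{enumerate}[(a)]
\item The values of $\rho_r$, $\lambda_B$, and $\delta$ are shapes, and those of $p_a$ and $q_{ab}$ are $\tem$-sets. All of them can be computed in polynomial time.
\item If $p$ is closed and $t\in p(B)$, then $t+\lambda_B\subseteq p$. If $q$ is closed and $t\in q(r)$, then $t+\rho_r\subseteq q$.
\item In every model of~$\K$, all profiles are closed, and the profiles of $a$ and $(a,b)$ include $p_a$ and $q_{ab}$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compute first $\rho$, then $\lambda$, and then the profiles of the individuals, by applying the conditions as rules starting from empty sets. By the closure properties above, all intermediate values are shapes or $\tem$-sets, respectively. Each productive step adds a cell to one of polynomially many sets.

(b) Replace the single member $\lambda_B$ of~$\lambda$ by $\lambda_B\cap(p-t)$. This profile is $\lambda$-closed and has $0$ in its value for~$B$. The replacement can only shrink~$\delta$, so the new family again satisfies the conditions that define~$\lambda$. By leastness, $\lambda_B\subseteq p-t$. For roles, $q-t$ is closed and has $0$ in its value for~$r$.

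(c) The role profiles of a model are clearly closed. Let $\lambda^*_B$ be the intersection of all $p-t$, where $p$ is the profile of an element in some model of~$\K$ and $t\in p(B)$. The empty intersection has all values equal to~$\Z$.

The profile of an element~$d$ of a model is $\lambda^*$-closed. Only (C4) needs an argument. If $A(d,t)$ holds, then $r(d,e,t)$ and $B(e,t)$ hold for some~$e$. For $k\in\rho_r(s)\cap\lambda^*_B(A')$, we get $s(d,e,t+k)$ by~(b) and $A'(e,t+k)$ by the definition of~$\lambda^*$. Hence $A''(d,t+k)$ holds.

Thus each $\lambda^*_B$ is $\lambda^*$-closed, and $0\in\lambda^*_B(B)$. This gives $\lambda\subseteq\lambda^*$, so the profiles in models are also $\lambda$-closed. They satisfy the assertions and~(C5), and therefore include the least such family.
\end{proof}

\subsection{The Model}

For a pair $g=(r,B)$, we call $e$ a \emph{$g$-successor of~$d$ at~$t$} if $r(d,e,t)$ and $B(e,t)$ hold. Lemma~\ref{lem:profiles}(b) has two consequences. First, in any structure with closed profiles,
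\begin{equation}\label{eq:succ}
\text{a $g$-successor at~$t$ is a $g'$-successor at every point of $t+\delta(g,g')$.}
\end{equation}
Second,
\begin{equation}\label{eq:trans}
\delta(g,g')+\delta(g',g'')\subseteq\delta(g,g'').
\end{equation}
Write $g\preceq g'$ if $\delta(g,g')\ne\emptyset$, which for a shape means $0\in\delta(g,g')$. This is a preorder, and we call $g$ and $g'$ \emph{equivalent} if $g\preceq g'\preceq g$.

Among the pairs $(r,B)$ for which $\T$ contains some $A\sqsubseteq\exists r.B$, choose one from each equivalence class. The chosen pairs are the \emph{generators}. They form a set~$\Gamma$ that is partially ordered by~$\preceq$. We call $A$ a \emph{trigger} of $g\in\Gamma$ if $\T$ contains an inclusion $A\sqsubseteq\exists r'.B'$ with $(r',B')$ equivalent to~$g$. A generator~$g$ is \emph{persistent} if $\delta(g,g)\neq\{0\}$. In that case, $\delta(g,g)$ is a half-line or~$\Z$.

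\begin{definition}[The Model $\M_\K$]\label{def:model}
Start with the individuals and their profiles $p_a$ and~$q_{ab}$. Apply the following steps to every element~$d$, including the new ones, and every $g=(r,B)\in\Gamma$.
\begin{enumerate}
\item Compute the time points at which $g$ is \emph{required}, \emph{covered}, and \emph{essential}:
\begin{align*}
\Req_d(g)&:=\bigcup\{p_d(A)\mid A\text{ is a trigger of }g\},\\
\Cov_d(g)&:=\bigcup_{g'\in\Gamma\setminus\{g\}}\big(\Req_d(g')+\delta(g',g)\big)\ \cup\bigcup_{b\in\Ind}\big(q_{db}(r)\cap p_b(B)\big),\\
\Ess_d(g)&:=\Req_d(g)\setminus\Cov_d(g).
\end{align*}
The union over~$b$ is empty unless $d$ is an individual.
\item If $g$ is not persistent, give $d$ one new child with generator~$g$ and \emph{seed} $\{t\}$ for each $t\in\Ess_d(g)$. If $g$ is persistent and $\Ess_d(g)\ne\emptyset$, give $d$ a single new child with generator~$g$ and seed $\Ess_d(g)$.
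\item For each such child~$e$ with seed~$S$, set $p_e:=S+\lambda_B$ and $q_{de}:=S+\rho_r$.
\end{enumerate}
All remaining role profiles are empty, as are the names that do not occur in~$\K$. These profiles define~$\M_\K$. The new elements are called \emph{anonymous}.
\end{definition}

In Example~\ref{ex:patients}, let $g=(\text{diag},\text{Cancer})$. For~$a_1$, this generator is required at~100 and covered on $[0,\infty)$, so it yields no child. For~$a_2$, it is required at~0 and covered only on $[100,\infty)$, so it yields one.

\subsection{Correctness}

Let $e$ have generator $g=(r,B)$ and seed~$S$. If $t,t'\in S$ are distinct, then $g$ is persistent, so $t-t'$ or $t'-t$ lies in $\delta(g,g)$. By Lemma~\ref{lem:profiles}(b),
\begin{equation}\label{eq:chain}
\text{the pairs $(t+\lambda_B,\ t+\rho_r)$ with $t\in S$ form a chain under inclusion.}
\end{equation}
Hence all profiles of~$\M_\K$ are closed. Moreover, any finitely many facts about $e$ and its incoming edge already come from a single $t\in S$.

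\begin{lemma}\label{lem:tight}
$\M_\K$ is a tight model of~$\K$.
\end{lemma}
\begin{proof}
We first map a finite set~$\Phi$ of facts of~$\M_\K$ into a given model~$\J$ of~$\K$. In this argument, $\bot(d,i)$ with $i\in p_d(\bot)$ also counts as a fact. Let $X$ be a finite set that contains the individuals and the elements in~$\Phi$, and is closed under taking parents.

Process the anonymous $e\in X$, children before parents. If $e$ has generator $(r,B)$, use~\eqref{eq:chain} to choose $t_e$ in its seed such that $t_e+\lambda_B$ and $t_e+\rho_r$ contain
\begin{enumerate}[(i)]
\item the facts of~$\Phi$ about $e$ and its incoming edge, and
\item for each child $e'\in X$ of~$e$, a fact $A(e,t_{e'})$, where $A$ is a trigger of the generator~$g'$ of~$e'$.
\end{enumerate}
A fact as in~(ii) exists because $t_{e'}\in\Req_e(g')$.

Now define $h$ on~$X$, parents before children. The identity on the individuals preserves all facts about them, by Lemma~\ref{lem:profiles}(c). Let $e\in X$ be a child of~$d$ with generator~$g$. Then $h(d)$ satisfies a trigger of~$g$ at~$t_e$. By~\eqref{eq:succ}, it has a $g$-successor at~$t_e$ in~$\J$, which we take as~$h(e)$. By Lemma~\ref{lem:profiles}(b,c), this preserves the facts in (i) and~(ii). Thus $\Phi$ maps into~$\J$. Since $\K$ has a model, it also follows that $p_d(\bot)=\emptyset$ for all~$d$.

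It remains to show that $\M_\K$ is a model. It satisfies the ABox by construction, and the inclusions without existential restrictions because its profiles are closed.

Consider $\exists s.A'\sqsubseteq A''$ and an $(s,A')$-successor $e$ of~$d$ at~$i$. If $e$ is an individual, then so is~$d$, and (C5) applies. Otherwise, $e$ is a child of~$d$ with some generator~$g$. By~\eqref{eq:chain}, there is a $t\in\Req_d(g)$ with $i-t\in\delta(g,(s,A'))$. We have $t\in p_d(A)$ for an inclusion $A\sqsubseteq\exists r'.B'$ in~$\T$ with $(r',B')$ equivalent to~$g$. Now \eqref{eq:trans} and (C4) give $i\in p_d(A'')$.

For the inclusions $A\sqsubseteq\exists r.B$, it suffices by~\eqref{eq:succ} to show that $d$ has a $g$-successor at each $t\in\Req_d(g)$, for all $g\in\Gamma$. We use induction along~$\preceq$. If $t$ is essential, a child has $t$ in its seed and is such a successor. If $t$ is covered through an individual~$b$, then $b$ is one. Otherwise, $t\in t'+\delta(g',g)$ with $t'\in\Req_d(g')$ and $g'\prec g$. By induction, $d$ has a $g'$-successor at~$t'$, and \eqref{eq:succ} applies.
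\end{proof}

Minimality follows because each anonymous element is identified, relative to its parent, by two positive facts.

\begin{lemma}\label{lem:key}
Let $e$ be a child of~$d$ with generator~$g$, and let $t$ be in its seed. Then $e$ is the only $g$-successor of~$d$ at~$t$ in~$\M_\K$.
\end{lemma}
\begin{proof}
Let $e'$ be such a successor. As $t\notin\Cov_d(g)$, it is not an individual. So it is a child of~$d$ with some generator~$g'$. By~\eqref{eq:chain}, $t\in t'+\delta(g',g)$ for some $t'$ in its seed, and $t'\in\Req_d(g')$. Again because $t\notin\Cov_d(g)$, we have $g'=g$. If $g$ is persistent, then $d$ has only one child with this generator. Otherwise, $\delta(g,g)=\{0\}$ and hence $t'=t$. In both cases $e'=e$.
\end{proof}

\begin{lemma}\label{lem:minimal}
$\M_\K$ is a minimal model of~$\K$.
\end{lemma}
\begin{proof}
Let $\J$ be a tight model and $\Phi$ a finite set of literals of~$\M_\K$. Let $X$ consist of the elements in~$\Phi$ and their ancestors. Let $\Psi$ contain the facts in~$\Phi$ and, for each anonymous $e\in X$, two facts that identify $e$ as in Lemma~\ref{lem:key}. By Lemma~\ref{lem:tight}, some $h$ maps $\Psi$ into~$\J$. Since $\J$ is tight, some $h'$ maps the finite set of facts
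\[
h(\Psi)\cup\{h(\alpha)\mid\neg\alpha\in\Phi\text{ and }h(\alpha)\text{ is a fact of }\J\}
\]
back into~$\M_\K$. The map $h'\circ h$ fixes the individuals and preserves~$\Psi$. By Lemma~\ref{lem:key} and induction on the depth, it is the identity on~$X$. Hence $h$ is injective on~$X$. Moreover, if $\neg\alpha\in\Phi$ and $h(\alpha)$ were a fact of~$\J$, then $\alpha=h'(h(\alpha))$ would be a fact of~$\M_\K$, which is impossible. So $h$ maps $\Phi$ into~$\J$.
\end{proof}

We now compare $\M_\K$ with the model $\I_\K$ that \cite{BFK22} defines for a \TELm\ KB. In that model, the individual names satisfy exactly the entailed assertions. For an element~$d$, let $V_i(d)$ contain each pair $(r,B)$ such that $d$ satisfies at~$i$ some $A$ with $\K\models A\sqsubseteq\exists r.B$, and no individual is an $(r,B)$-successor of~$d$ at~$i$. A pair $(r,B)$ lies \emph{below} $(r',B')$ if $\K$ entails $r\sqsubseteq r'$ and $B\sqsubseteq B'$. Pairs that lie below each other are identified, and we count $\top$ among the concept names.

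Each pair $(r,B)$ that is minimal in some $V_i(d)$ contributes one child of~$d$ to~$\I_\K$. This child satisfies the concept names entailed by~$B$ at all time points. It is linked to~$d$ by the roles entailed by~$r$ at exactly those~$i$ for which $(r,B)$ is minimal in~$V_i(d)$.

\begin{lemma}\label{lem:conservative}
For every \TELm\ KB~$\K$ and rooted MTNCQ~$\phi$, we have $\ans(\phi,\M_\K)=\ans(\phi,\I_\K)$.
\end{lemma}
\begin{proof}
Fix $i$. A rooted NCQ sees only the elements that are connected to the individuals at time~$i$. We show by induction on the depth that these parts of the two models are isomorphic at time~$i$. They agree on the individuals by Lemmas~\ref{lem:profiles}(c) and~\ref{lem:tight}. Suppose that $d$ in~$\M_\K$ has been matched with an element of~$\I_\K$, and write $V_i(d)$ for the set belonging to that element.

Without temporal roles, $\rho_r(s)\subseteq\{0\}$ for all $r,s$. So no generator is persistent, and the children linked to~$d$ at~$i$ are those with seed~$\{i\}$. Let $\Gamma'$ be the set of their generators. If such a child~$e$ has generator $(r,B)$, then $A(e,i)$ holds iff $\K\models B\sqsubseteq A$, and $s(d,e,i)$ holds iff $\K\models r\sqsubseteq s$. Here ``only if'' follows from Lemma~\ref{lem:profiles}(b,c), and ``if'' holds since $\M_\K$ is a model. It thus suffices to show that $\Gamma'$ is the set of minimal pairs in~$V_i(d)$.

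Every $g\in\Gamma'$ is required and not covered at~$i$, so $g\in V_i(d)$ by~\eqref{eq:succ}. No member of~$\Gamma'$ lies below another, by Lemma~\ref{lem:key}. Finally, let $g\in V_i(d)$. As $\M_\K$ is a model, $d$ has a $g$-successor at~$i$. This is not an individual, so it is a child with seed~$\{i\}$, and its generator lies below~$g$.
\end{proof}

\section{Answering MTEQs}\label{sec:answering}

From now on, $\sem\phi$ refers to~$\M_\K$. We first give a finite description of this model, then evaluate EQs, and finally the temporal operators.

\subsection{A Description by Order Constraints}

A \emph{kind} is a pair $\kappa=(g,W)$ with $g=(r,B)\in\Gamma$ and $W\in\{\{0\},\Z\}$. There are $m:=2|\Gamma|$ kinds. A \emph{state} is a pair $(\kappa,t)$, where $t\in\Z$ is its \emph{anchor}. Its concept profile is $t+W+\lambda_B$, and its role profile is $t+W+\rho_r$. All values of these profiles are $\{t\}$-sets.

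\begin{lemma}\label{lem:states}
Each anonymous element of~$\M_\K$ can be assigned a state that gives the profiles of the element and of its incoming edge, such that siblings have different states and the following hold.
\begin{enumerate}[(a)]
\item An individual~$a$ has a child in state $(\kappa,t)$ iff $t\in G(a,\kappa)$, where $G(a,\kappa)$ is a union of cells of $\tem$.
\item An element in state $(\kappa,t)$ has a child in state $(\kappa',t')$ iff $t'-t\in G(\kappa,\kappa')$, where $G(\kappa,\kappa')$ is a union of cells of~$\{0\}$.
\end{enumerate}
The sets $G(a,\kappa)$ and $G(\kappa,\kappa')$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
We assign states from the individuals downwards. Let $F:=\tem$ if $d$ is an individual, and $F:=\{t\}$ if $d$ has a state with anchor~$t$. Then $\Req_d(g)$ and $\Cov_d(g)$ are $F$-sets, so $\Ess_d(g)$ is a union of cells of~$F$. If $g$ is not persistent, the child with seed~$\{t'\}$ gets the state $((g,\{0\}),t')$.

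Let $g=(r,B)$ be persistent, with $S:=\Ess_d(g)\neq\emptyset$ and $D:=\delta(g,g)$. Lemma~\ref{lem:profiles}(b) gives $D+\lambda_B=\lambda_B$ and $D+\rho_r=\rho_r$. So the profiles of the child depend only on $S+D$. If $S+D=\Z$, the child gets the state $((g,\Z),\min F)$.

Otherwise, $D$ is a half-line. Suppose that $D=[0,\infty)$, the other case being symmetric. Then $S$ has a least element~$t'$, and the child gets the state $((g,\{0\}),t')$. We claim that $t'\in F$. By \eqref{eq:succ} and~\eqref{eq:trans}, we have $\Cov_d(g)+D\subseteq\Cov_d(g)$. As $t'$ is not covered, no earlier point is covered either. Hence $t'$ is the least element of the $F$-set $\Req_d(g)$, which proves the claim.

In all cases, the anchors of the children of a given kind form a union of cells of~$F$. For anonymous~$d$, they are computed from its state by operations that commute with shifts. This proves (a) and~(b). It is enough to carry out the computation for each individual and each state $(\kappa,0)$, which takes polynomial time by Lemma~\ref{lem:profiles}(a).
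\end{proof}

Let $\mathcal G$ be the directed graph on individuals and states whose edges are given by (a) and~(b). The elements of~$\M_\K$ correspond exactly to the finite walks in~$\mathcal G$ that start at an individual. Although $\mathcal G$ is infinite, its walks can be shortened to a length that does not depend on the anchors.

\begin{lemma}\label{lem:walks}
If $\mathcal G$ has a non-empty walk from $(\kappa,t)$ to $(\kappa',t')$, then it has a non-empty one with fewer than $3m$ edges.
\end{lemma}
\begin{proof}
Record only the kinds along the walk and, for each edge, the sign of the change of anchor. By Lemma~\ref{lem:states}(b), any anchors with these signs give a walk. Mark one positive edge if there is one, and one negative edge if there is one. If there is neither, mark any edge. The unmarked edges form at most three segments. Remove cycles from each segment until it repeats no kind. At most $3(m-1)+2$ edges remain, and we have to choose anchors that lead from $t$ to~$t'$.

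If both non-zero signs occur, any total change can be achieved. If only one occurs, then it is the sign of $t'-t$, and the original walk had at most $|t'-t|$ edges with this sign. The shortened walk has between $1$ and $|t'-t|$ such edges, so the change can be distributed among them. If neither occurs, then $t'=t$.
\end{proof}

\subsection{Existential Queries}

\begin{lemma}\label{lem:eq}
Let $\psi=\exists\mathbf y.\chi$ be an EQ with no free variables and at most $v\ge1$ quantified variables, and let $N:=6vm$.
\begin{enumerate}[(a)]
\item The set $\sem\psi$ is a union of cells of $\tem+[-N,N]$.
\item Given $\K$, $\psi$, and~$i$ of total size~$n$, one can decide $i\in\sem\psi$ in \textsc{NP}, and also in deterministic time $n^{O(v)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe a match by a \emph{sketch}. This is a forest whose roots are the individuals and which has at most $2v$ further nodes, together with an assignment of the variables to nodes. Each non-root~$z$ carries two states $\first(z)$ and $\last(z)$, and is declared \emph{short} or \emph{long}. For a root~$a$, we put $\last(a):=a$. The sketch is \emph{valid at~$i$} if the following hold.
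\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item If $z$ has parent~$z'$, then $\mathcal G$ has an edge from $\last(z')$ to $\first(z)$. Siblings have different first states.
\item If $z$ is short, then $\first(z)=\last(z)$. If $z$ is long, then $\mathcal G$ has a non-empty walk from $\first(z)$ to $\last(z)$.
\item The assignment satisfies $\chi$ at time~$i$ in the following structure on the nodes. The individuals have their profiles $p_a$ and~$q_{ab}$. A non-root~$z$ has the concept profile of $\last(z)$. If $z$ is short, the edge from its parent has the role profile of $\last(z)$. All other role profiles are empty.
\end{enumerate}
We claim that $i\in\sem\psi$ iff some sketch is valid at~$i$.

Given a valid sketch, choose walks as in~(V2) and concatenate them along the forest. This maps each node to an element of~$\M_\K$. Every non-root is mapped strictly below the image of its parent, and siblings are mapped into disjoint subtrees. So the map is injective and reflects the ancestor relation. Also, the image of~$z$ is a child of the image of~$z'$ iff $z$ is short and has parent~$z'$. The structure in~(V3) is therefore an induced substructure of~$\M_\K$, and $i\in\sem\psi$.

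Conversely, let $X$ be the image of a satisfying assignment. Call an anonymous element \emph{branching} if two of its children have subtrees that meet~$X$. There are at most $v-1$ such elements. As nodes, take the individuals, the elements of~$X$, and the branching elements. The parent of an anonymous node~$z$ is its nearest proper ancestor~$z'$ among the nodes. Let $\first(z)$ be the state of the first element after~$z'$ on the path to~$z$, and $\last(z)$ the state of~$z$. Declare $z$ short iff this path has one edge. If the paths to two siblings began with the same edge, their lowest common ancestor would be a node strictly below their parent, which is impossible. So (V1) holds by Lemma~\ref{lem:states}, and (V2) and (V3) hold by construction. This proves the claim.

Now take a sketch that is valid at~$i$, and choose its walks by Lemma~\ref{lem:walks}. Together they use at most $2v\cdot3m=N$ anchors. Let $F$ consist of these anchors, $i$, and $\tem$. By Lemmas~\ref{lem:profiles}(a) and~\ref{lem:states}, the edges used and the facts at time~$i$ depend only on order comparisons among the anchors, $i$, and the points of $\tem$. Hence:
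\begin{quote}
If $f\colon F\to\Z$ is strictly increasing and fixes $\tem$ pointwise, then applying $f$ to all anchors gives a sketch, with walks, that is valid at~$f(i)$.
\end{quote}

For~(a), let $i'\ne i$ lie in the same cell of $\tem+[-N,N]$ as~$i$. Both then lie in one maximal interval~$H$ of $\Z\setminus\tem$, and $[i'-N,i'+N]\subseteq H$. Let $f$ send the at most $N+1$ points of $F\cap H$ to consecutive integers with $f(i)=i'$, and let it fix all other points. This shows $i'\in\sem\psi$.

For~(b), let $f$ fix $\tem\cup\{i\}$, and in each gap of this set move the anchors to consecutive integers at a finite end of the gap. All anchors then lie in
\[
Q:=(\tem\cup\{i\})+[-N,N],
\]
which has polynomial size. So it suffices to consider sketches and walks in the restriction of~$\mathcal G$ to the individuals and the states with anchors in~$Q$. This finite graph can be built in polynomial time. Its sketches have polynomial size, and there are $n^{O(v)}$ of them. The validity of each can be checked in polynomial time, using graph reachability for~(V2).
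\end{proof}

\subsection{Temporal Operators}

We evaluate the temporal operators on lists of intervals, as is done in the monitoring of signals~\cite{MN04}. We need the lengths of these lists to grow only additively. Let $\#X$ denote the number of maximal intervals of $X\subseteq\Z$.

\begin{lemma}\label{lem:mtl}
Let $\phi$ be an MTEQ without free variables. Suppose that each occurrence of an EQ in~$\phi$ is assigned a set of time points, given as a finite list of intervals. Then the resulting value of~$\phi$ can be computed in polynomial time, as a list of intervals.
\end{lemma}
\begin{proof}
We proceed bottom-up. The union and the intersection of $X$ and~$Y$ have at most $\#X+\#Y$ maximal intervals. Complementation adds at most one. The operators $\Diamond_J$ and~$\Diamond$ add none, so $\Box_J$ adds at most two. Each of these operations takes polynomial time on lists.

Consider $Z:=X\U_IY$. For a maximal interval~$H$ of~$X$, let $H^+:=H\cup(H+1)$. The intervals~$H^+$ are pairwise disjoint. For $k\ge1$, we have $[i,i+k-1]\subseteq X$ iff $i\in H$ and $i+k\in H^+$ for some~$H$. Therefore
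\[
Z=Y_0\cup\bigcup_{H,H'}\Big(H\cap\big((H^+\cap H')-I\big)\Big),
\]
where $H'$ ranges over the maximal intervals of~$Y$, and $Y_0$ is $Y$ if $0\in I$ and empty otherwise. Each term of the large union is an interval, so $Z$ can be computed in polynomial time. We claim that $\#Z\le\#X+\#Y$.

Suppose that $0\notin I$. Charge each non-empty intersection $H^+\cap H'$ to one of the two intervals with which it shares its left end, possibly $-\infty$. Both families consist of disjoint intervals, so no interval is charged twice. This bounds the number of non-empty terms by $\#X+\#Y$.

Suppose that $0\in I$. Then $Y\subseteq Z$. If $k$ witnesses $i\in Z$, then $k-j\in I$ witnesses $i+j\in Z$ for all $0\le j\le k$. Hence every maximal interval of~$Z$ contains a maximal interval of~$Y$, and $\#Z\le\#Y$.

The case of $\Si_I$ is symmetric. If the given lists contain $\ell$ intervals in total, then by induction the value of each subformula has at most $\ell+2|\phi|$ maximal intervals. Each operator increases the largest absolute value of a finite endpoint by at most one plus the largest absolute value of a number in~$\phi$. So all endpoints have polynomially many bits.
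\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Over consistent \TEL\ KBs in normal form, with all numbers in binary, answering MTEQs under minimal-world semantics is
\begin{enumerate}[(a)]
\item $\Theta_2^p$-complete in combined complexity;
\item \textsc{NP}-complete in combined complexity for monotone MTEQs;
\item \textsc{P}-complete in data complexity, and also in combined complexity for each fixed bound on the number of quantified variables per EQ.
\end{enumerate}
The lower bounds already hold over \TELm\ KBs, in~(a) for rooted MTNCQs and in (b) and~(c) for rooted MTCQs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:minimal}, we have to decide whether $i\in\sem{\phi(\mathbf a)}$. Let $v\ge1$ bound the number of quantified variables in each EQ of~$\phi$, and let $N:=6vm$. The set $\tem+[-N,N]$ has polynomially many cells. In each cell, choose a finite endpoint as its test point. By Lemma~\ref{lem:eq}(a), the set $\sem\psi$ of each EQ $\psi$ in $\phi(\mathbf a)$ is determined by its test points.

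For~(a), ask for all these EQs and all test points~$j$ in parallel whether $j\in\sem\psi$. By Lemma~\ref{lem:eq}(b), these are \textsc{NP} queries. Then compute $\sem{\phi(\mathbf a)}$ by Lemma~\ref{lem:mtl}.

For~(b), guess for each EQ a set of cells, together with certificates that the EQ holds at their test points. Evaluate $\phi(\mathbf a)$ on the guessed sets by Lemma~\ref{lem:mtl}, and accept if the result contains~$i$. The guessed sets are subsets of the true ones, so acceptance is sound by monotonicity. Guessing the true sets shows completeness.

For~(c), answer each test deterministically in time $n^{O(v)}$. This is polynomial when $v$ is bounded, and in particular in data complexity.

For the lower bounds in (a) and~(b), take the empty TBox and the fixed ABox
\[
\{r(a,c_j,0)\mid1\le j\le3\}\cup\{s(c_j,c_k,0)\mid1\le j,k\le3,\ j\neq k\}.
\]
For a graph $(V,E)$, the rooted CQ
\[
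\exists(y_u)_{u\in V}.\ \bigwedge_{u\in V}r(x,y_u)\land\bigwedge_{\{u,w\}\in E}s(y_u,y_w)
\]
has the answer $(a,0)$ iff the graph is 3-colorable. This gives \textsc{NP}-hardness. Given a Boolean formula over SAT instances, translate each instance into a graph and replace it by the corresponding CQ. The result is a rooted MTNCQ that has the answer $(a,0)$ iff the formula is true. This gives $\Theta_2^p$-hardness.

For~(c), instance checking in \EL\ is \textsc{P}-hard for a fixed TBox and concept name~\cite{CDLLR13}. Normalize this TBox, stamp all assertions with time~0, and apply Lemma~\ref{lem:semantics}(b).
\end{proof}

Two consequences of the theorem concern only previously defined semantics.

\begin{corollary}
Over consistent KBs in normal form, the following hold in combined complexity.
\begin{enumerate}[(a)]
\item Answering rooted MTNCQs over \TELm\ KBs under the minimal-world semantics of~\cite{BFK22} is $\Theta_2^p$-complete. It is not \textsc{ExpSpace}-hard under polynomial-time reductions.
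\item Deciding certain answers to MTCQs, rooted or not, over \TEL\ KBs is \textsc{NP}-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:conservative} for~(a), and with Lemma~\ref{lem:semantics}(b) for~(b). The second claim in~(a) holds because $\Theta_2^p\subseteq\textsc{PSpace}\subsetneq\textsc{ExpSpace}$, by the space hierarchy theorem.
\end{proof}

\section{Related Work}

Borgwardt and Forkel~\cite{BF19} introduced minimal-world semantics for atemporal KBs. The logic \TEL, its convex diamonds, and a polynomial-time completion procedure are from~\cite{BFK19}. The temporal semantics is developed in~\cite{BFK19,BFK22} and in Forkel's thesis~\cite{For20}. Definition~\ref{def:model} follows their idea of creating only the most specific successors. What we add is the comparison of successors across time, through~$\delta$, and the merging of persistent successors.

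For existential rules, Ellmauthaler, Kr\"otzsch, and Mennicke~\cite{EKM22} interpret negation in universal core models. They show that a conjunctive query with negation that holds in the finite core holds in all universal models. Lemma~\ref{lem:semantics}(a) is the analogue for tight models. Carral et al.~\cite{CKMOR18} obtain infinite core models by preserving the entailed Boolean CQs instead of universality. Positively closed models~\cite{BP07} play a similar role in model theory. Definition~\ref{def:minimal} adapts these ideas to time-stamped facts. Our contribution here is an explicit model of this type that can be queried efficiently.

Diamonds on the left-hand side of concept and role inclusions were studied for \textit{DL-Lite} by Artale et al.~\cite{AKWZ13}. Atomic queries over temporal \EL\ were studied by Guti\'errez-Basulto, Jung, and Kontchakov~\cite{GJK16}. Under open-world semantics, negation and inequalities quickly make query answering intractable or undecidable, even without time~\cite{GIKK15}.

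It is well known that evaluating a metric temporal formula on one word can be much easier than satisfiability, which is \textsc{ExpSpace}-complete over discrete time~\cite{AH93}. For example, path checking over finite or periodic data words is \textsc{P}-complete~\cite{FLQ17}. In our setting, the operators also range over the time points inside the gaps of the data, so we use the interval method of Maler and Nickovic~\cite{MN04}. Alrabbaa et al.~\cite{ABKK22} use similar interval rules to construct proofs for positive metric temporal queries with bounded intervals over atemporal TBoxes. They show that finding small proofs is \textsc{NP}-complete for \textit{DL-Lite}$_R$.

\section{Conclusion}

Temporal minimal-world query answering in the setting of~\cite{BFK22} is $\Theta_2^p$-complete. Under our extension of the semantics, the same bound holds with temporal roles, non-rooted queries, inequalities, and unguarded negation, and the data complexity stays in~\textsc{P}. The lower bound uses neither a TBox nor temporal operators, so these features add nothing to the worst-case combined complexity of Boolean combinations of CQs over a database.

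Extending the semantics to temporal roles involves a choice. As Example~\ref{ex:patients} shows, ours does not identify an early generic diagnosis with a later specific one unless the KB implies that one object fits both descriptions. Applications that want this identification need a different semantics.

We have given a direct algorithm and not a first-order rewriting. It would be useful to know whether the extended setting has a combined rewriting of polynomial size. We have also not treated quantifiers whose scope contains temporal operators, which would let a query follow one anonymous object through time.

\end{document}
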